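# Overfit and Conquer: weight decay sets a sharp PCA cutoff for feature learning in a committee machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient independent component analysis (ICA) is believed to need order $D^2$ samples in $D$ dimensions. Linearly many suffice if the non-Gaussian direction lies among the leading principal components and principal component analysis (PCA) is applied first. Experiments suggest that supervised networks make this reduction by themselves. We determine when they do in a solvable setting.

The task is to distinguish the "subspace model" from a Gaussian with the same mean and covariance. The learner is a two-layer network with fixed, equal readout weights and a smooth, bounded, even activation. It is trained by gradient flow on the square loss from a standard random initialisation. The weight decay is proportional to $\lambda\sqrt{D/n}$, and $n/D$ diverges arbitrarily slowly.

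We find an explicit cutoff $\beta_c(\lambda)$ on the strength of covariance spikes. With random labels, the trained filters retain exactly the principal components above the cutoff. If a retained component overlaps the non-Gaussian direction, and the readout is small and has the appropriate sign, the network learns that direction. If no component is retained, the test loss never falls appreciably below chance, however long one trains. The lowest possible cutoff corresponds to an eigenvalue of exactly twice the bulk variance.

## 1. Introduction

ICA and the first layer of a convolutional network extract similar filters from natural images, and these filters depend on correlations beyond second order. Such correlations are expensive to exploit. For white inputs, low-degree lower bounds indicate that efficient algorithms need about $D^2$ samples to find a direction with non-zero excess kurtosis [2, 22]. The standard algorithms can need many more [20].

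The paper *Reduce and Conquer* [1] proposed an explanation of why practice is easier. In its subspace model, the non-Gaussian direction is a combination of a few leading principal components, and PCA followed by ICA recovers it once $n/D\to\infty$. The same paper observed that the filters of ImageNet classifiers enter the principal subspace no later than they become non-Gaussian. It suggested that networks learn features by this two-step route.

There is an obstacle to this suggestion. A classifier is never asked to perform PCA, and if its classes share their mean and covariance, second-order statistics say nothing about the label. Why would it find the principal subspace? Which components would it keep? And would keeping them be enough to learn the non-Gaussian feature?

Existing theory does not answer these questions. Guarantees for gradient learning of high-order single-index targets from nearly linear samples use covariance spikes that grow polynomially with $D$ [3, 19]. Results for spikes of constant size use dependence between the latent variables [6, 17]. Reusing data is known to accelerate learning [9, 12, 14], but on isotropic inputs it is not expected to beat the $D^2$ barrier. Montanari and Wang [18] locate a Hessian transition for isotropic multi-index models and leave its link to the long-time dynamics open. Maennel et al. [16] show by symmetry that training on random labels gives the weight covariance the same eigenspaces as the input covariance. They study its eigenvalues experimentally.

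**Main contributions** We study a soft committee machine [21] with an even activation, under the assumptions of Section 2. Overfitting and weight decay together perform PCA in this network, with an explicit cutoff $\beta_c(\lambda)$.

- With random labels, we compute the limiting weight on every spiked principal component. It is positive exactly above the cutoff (Theorem 1).
- If the non-Gaussian direction overlaps a component above the cutoff, a network with a small readout of the appropriate sign learns it at linear sample complexity. For the Gaussian ICA contrast, one filter ends up close to the ICA filter (Theorem 2).
- If all spikes are below the cutoff, the network fails at all times, however fast $n/D$ grows. On the population loss it fails for every fixed spike strength (Theorem 3).

## 2. Background: the subspace model and the network

**The task** Let $U=(u_1,\dots,u_r)$ have orthonormal columns in $\mathbb R^D$, and set
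$$\Sigma=I+\sum_{i=1}^r\beta_iu_iu_i^\top,\qquad v=\sum_{i=1}^r\alpha_iu_i,\qquad \beta_1\ge\dots\ge\beta_r>0,\qquad \sum_i\alpha_i^2=1 .$$
Let $h$ be a symmetric sub-Gaussian variable with variance one and excess kurtosis $\kappa=\mathbb Eh^4-3$. We observe $n$ independent pairs $(x,y)$, where $y=\pm1$ is uniform and
$$x\mid y=+1\ \sim\ hv+\mathcal N(0,\Sigma-vv^\top),\qquad x\mid y=-1\ \sim\ \mathcal N(0,\Sigma).\tag{1}$$
The Gaussian term is independent of $h$. The first class is the subspace model of [1]. Both classes have mean zero and covariance $\Sigma$.

Within the first class, $w\cdot x$ has excess kurtosis $\kappa(w\cdot v)^4/(w^\top\Sigma w)^2$. Its magnitude is largest along $\Sigma^{-1}v$, which we call the *ICA filter*.

**The network** Let $W$ have rows $w_1,\dots,w_K\in\mathbb R^D$, with $K\ge r$, and put $\phi_W(x)=\sum_j\sigma(w_j\cdot x)$. The network outputs $b+\gamma\phi_W(x)$. The readout weight $\gamma>0$ is fixed, and $b$ is the least-squares intercept.

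We assume that $\sigma$ is even and real-analytic, with $\sigma(0)=0$ and $\sigma''(0)=1$, and that $\sigma$ and its first eight derivatives are bounded. We also assume that $V(s)=\operatorname{Var}\sigma(sZ)$ satisfies $V'>0$ on $(0,1]$, where $Z\sim\mathcal N(0,1)$. The main example is the Gaussian ICA contrast
$$\sigma(s)=1-e^{-s^2/2},\qquad V(s)=(1+2s^2)^{-1/2}-(1+s^2)^{-1}.\tag{2}$$

**Training** Write $\varepsilon=\sqrt{D/n}$, let $\widehat{\mathbb E}$ be the sample average, and let $|\cdot|$ be the Euclidean or Frobenius norm. For $\lambda\ge0$, we consider
$$\mathcal L(W)=\min_b\tfrac12\widehat{\mathbb E}\big(y-b-\gamma\phi_W(x)\big)^2+\tfrac12\gamma\lambda\varepsilon|W|^2,\qquad \dot W=-\gamma^{-1}\nabla\mathcal L(W).\tag{3}$$
The entries of $W(0)=W_0$ are independent $\mathcal N(0,1/D)$ variables. The test loss is $\frac12\mathbb E(y-b-\gamma\phi_W(x))^2$, and chance level is $1/2$.

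**The limit** As in [1], we let $D\to\infty$ and $n/D\to\infty$ at an arbitrary rate, with all other parameters fixed. "With high probability" refers to this limit. Since the rate is arbitrary, the results are statements about linear sample size. For every $\delta>0$, they hold up to error $\delta$, with probability at least $1-\delta$, whenever $D\ge D_\delta$ and $n\ge C_\delta D$.

## 3. Fitting random labels with weight decay performs PCA with an explicit cutoff

Training first shrinks the filters, because their initial output is uncorrelated with the label. Sampling noise becomes important when $|W|^2$ is of order $\varepsilon$. In the whitened variables $Y=\sqrt{\gamma/\varepsilon}\,W\Sigma^{1/2}$, and with random labels, the network then maximises
$$\Phi_0=\tfrac12\operatorname{tr}(YBY^\top)-\tfrac14|YY^\top|^2,\qquad B=G-\lambda\Sigma^{-1},\tag{4}$$
up to a vanishing error. Here $G$ is a matrix from the Gaussian orthogonal ensemble (GOE), with limiting spectrum $[-2,2]$. It records the accidental difference between the sample covariances of the two classes.

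The noise $G$ has no preferred direction. Weight decay, however, makes it cheaper to fit noise along directions of large variance:
$$B=G-\lambda I+\sum_i\theta_iu_iu_i^\top,\qquad \theta_i=\frac{\lambda\beta_i}{1+\beta_i}.$$
So $B$ is a spiked Wigner matrix whose spikes are created by the regulariser. Spike $i$ produces an outlier if $\theta_i>1$, located at
$$\mu_i=\theta_i+\theta_i^{-1}-\lambda .$$
The network uses this outlier if $\mu_i>0$. The two conditions together read $1+1/\beta_i<\lambda<\sqrt{\beta_i}+1/\sqrt{\beta_i}$. Equivalently, $\beta_i>\beta_c(\lambda)$, where
$$\beta_c(\lambda)=\begin{cases}\infty,&0\le\lambda\le1,\\ 1/(\lambda-1),&1<\lambda\le2,\\ \frac14\big(\lambda+\sqrt{\lambda^2-4}\big)^2,&\lambda\ge2.\end{cases}\tag{5}$$
We call $u_i$ *retained* if $\beta_i>\beta_c(\lambda)$, and write $d$ for the number of retained components.

**Theorem 1 (Reduce)** *In the setting of Section 2, let $\kappa=0$. This includes Gaussian $h$, for which the labels are independent of the inputs. Fix any $\gamma>0$ and $\lambda\ge0$, and define*
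$$m_i=\frac{\mu_i(1-\theta_i^{-2})}{1+\beta_i}>0\quad(i\le d),\qquad m_i=0\quad(i>d).$$
*With high probability the flow (3) converges to a limit $W_\infty$. Moreover, in probability,*
$$\frac\gamma\varepsilon\,U^\top W_\infty^\top W_\infty U\to\operatorname{diag}(m_1,\dots,m_r),\qquad \frac\gamma\varepsilon|W_\infty|^2\to\sum_{i\le d}(\mu_i-\beta_im_i)+(K-d)(2-\lambda)_+ .$$

Each retained component thus carries a constant fraction of the squared weight norm, compared with a fraction of order $1/D$ at initialisation.

For $\lambda>1$, the weight $m_i$ vanishes up to the cutoff, then rises, and eventually decays, with $(1+\beta_i)m_i\to(1-\lambda^{-2})/\lambda$ as $\beta_i\to\infty$. Strong components therefore leave the first layer with nearly equal variances. The network discards weak components and approximately whitens strong ones, which is the usual preprocessing for ICA. A rising and then falling profile was observed experimentally in [16].

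## 4. The same cutoff decides whether the network learns the non-Gaussian direction

We now let the labels carry information, and assume $\kappa\sigma^{(4)}(0)>0$. This holds for Rademacher $h$ with the activation (2). If the product is negative, the same result holds after reversing the sign of the readout.

**Theorem 2 (Conquer)** *In the setting of Section 2, let $\kappa\sigma^{(4)}(0)>0$, and suppose that $\alpha_i\ne0$ for some retained component $u_i$. There are constants $\gamma_0,c,C>0$ such that, for every fixed $\gamma\le\gamma_0$, the following hold with high probability.*

*(a) There is a finite time $t_*$ such that, for all $t\ge t_*$, we have $|W(t)v|\ge c$ and the test loss is at most $\frac12-c\gamma$.*

*(b) For the activation (2), the flow converges, and some row of the limit satisfies*
$$\sin\angle(w_j,\Sigma^{-1}v)\le C\gamma .$$
*Such a row also exists at every $t\ge t_*$ outside a set of measure at most $C/\gamma^2$.*

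*(c) Suppose that matrices with independent $\mathcal N(0,n^{-8})$ entries are added to $W$ at $O(\log n)$ suitably chosen, equally spaced times. Then (a) and (b) hold with $t_*=O(\sqrt{n/D}\,\log^2n)$. The implied constants may depend on $\gamma$.*

The small perturbations in (c) are used only to bound the training time. The next theorem shows that the cutoff is sharp.

**Theorem 3 (Failure below the cutoff)** *In the setting of Section 2, fix any $\gamma>0$ and $\lambda\ge0$.*

*(a) If $\beta_1<\beta_c(\lambda)$, then in probability*
$$\sup_{t\ge0}\frac{|W(t)U|}{|W(t)|+\sqrt\varepsilon}\to0,$$
*and the test loss is at least $\frac12-o(1)$ uniformly over $t\ge0$.*

*(b) If the sample average in (3) is replaced by the expectation, the same conclusions hold for all fixed $\beta_1,\dots,\beta_r$.*

For a generic direction, with $\alpha_1\ne0$, Theorems 2 and 3 match away from the curve $\beta_1=\beta_c(\lambda)$. The minimum of the cutoff is $\beta_c(2)=1$. So some fixed choice of weight decay and readout leads to learning if the top eigenvalue of $\Sigma$ exceeds $2$, and none does if it is below $2$. Explicit PCA followed by ICA works for all positive spikes in this regime [1], so the network's own reduction is strictly weaker.

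Theorem 3(b) shows that sampling noise is essential: with the same weight decay, exact population gradients never find the feature. A related population trap, for a spherical ReLU neuron, appears in [19].

The proofs, given in Appendix A, have two steps.

**Step 1: reducing the landscape** Near the origin, the rescaled objective is (4) plus a quartic function of $Wv$. The error is uniformly small together with its first two derivatives, so the approximation remains valid after arbitrarily long training on the same data.

**Step 2: following the flow** Above the cutoff, the quartic signal destabilises any small stationary point with appreciable overlap with $v$. An outlier of $B$ destabilises any small stationary point without such overlap. The flow must therefore leave the neighbourhood of the origin, and it does so along $v$. Below the cutoff, we follow the flow explicitly until its filters sit at the bulk edge of $G$ or near zero. A barrier in the training loss then confines it forever.

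## 5. Concluding perspectives

In this model, a supervised network does carry out the reduction proposed in [1]. It finds the principal components while fitting noise, and this brings it within reach of the non-Gaussian signal. Weight decay plays the role of the subspace dimension in PCA, and either too little or too much of it prevents learning.

The analysis also connects data structure to low-rank structure in the Hessian, a question raised in [1]: the outliers of $B$ supply the directions along which the uninformative plateau is unstable. The factorisation landscape (4) is classical [5], and a related GOE denoising problem describes regularised quadratic networks on isotropic data [10].

Our results do not cover deep or convolutional networks, trained readouts, or activations that are not even. We do not prove that the two steps are separated in time. We also leave open the boundary $\beta_1=\beta_c(\lambda)$, large readouts above the cutoff, and the non-generic case in which some components are retained but all of them are orthogonal to $v$.

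## Appendix A. Theoretical analysis

### A.1. Notation and standard results

We write $\|\cdot\|$ for the operator norm and $\ell=\log(1/\varepsilon)$. Constants $c,C>0$ depend only on the fixed parameters. The symbol $o(1)$ denotes convergence to zero in probability, and estimates involving random quantities hold with high probability.

The flow (3) is $\dot W=\nabla F(W)$, where
$$F(W)=\widehat{\operatorname{Cov}}(y,\phi_W)-\tfrac\gamma2\widehat{\operatorname{Var}}\,\phi_W-\tfrac{\lambda\varepsilon}2|W|^2 .$$
Thus $F$ increases along the flow. We decompose $F=\bar F+N-\frac{\lambda\varepsilon}2|W|^2$, where $N$ is the sampling error and
$$\bar F(W)=\sum_jS(w_j)-\tfrac\gamma2\operatorname{Var}\phi_W,\qquad S(w)=\mathbb E[y\sigma(w\cdot x)].$$

We use two standard facts.

**(F1)** A bounded trajectory of a real-analytic gradient flow converges to a critical point [15]. The points whose orbits under a $C^1$ diffeomorphism converge to a linearly unstable fixed point form a null set [13]. For fixed data, $\nabla F$ is globally Lipschitz, so this applies to the time-one map of our flow. Hence, almost surely, if the flow is bounded then it converges to a critical point with $\nabla^2F\preceq0$.

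**(F2)** Let $B=G-\lambda I+\sum_i\theta_iu_iu_i^\top$, with $G$ a GOE matrix and any fixed $\theta_1\ge\dots\ge\theta_r\ge0$. If $\theta_i>1$, the $i$th largest eigenvalue tends to $\mu_i=\theta_i+\theta_i^{-1}-\lambda$. The remaining eigenvalues are at most $2-\lambda+o(1)$, and any fixed number of the largest of them tend to $2-\lambda$ [7, 8]. For bounded continuous $f$,
$$u_i^\top f(B)u_k\to\delta_{ik}\int f\,d\nu_i .$$
The measure $\nu_i$ has an atom of mass $1-\theta_i^{-2}$ at $\mu_i$ if $\theta_i>1$, and it has no other atoms. Indeed, $U^\top(z-G)^{-1}U\to g_{\rm sc}(z)I$ with $g_{\rm sc}(z)=(z-\sqrt{z^2-4})/2$. Woodbury's identity then shows that $\nu_i$ has Stieltjes transform $(g_{\rm sc}(z+\lambda)^{-1}-\theta_i)^{-1}$.

### A.2. Near the origin, the training loss is a spiked Wigner problem

**Lemma 4** *On a suitable probability space there is a GOE matrix $G$, independent of $W_0$, such that*
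$$\big\|\widehat{\mathbb E}[yxx^\top]-\varepsilon\Sigma^{1/2}G\Sigma^{1/2}\big\|=o(\varepsilon).$$

**Proof** Condition on the labels. Let $n_\pm$ be the class sizes, and let $A_\pm$ be the sample second-moment matrices of $\Sigma^{-1/2}x$ in the two classes.

In a suitable basis, the whitened data matrix of the positive class has one non-Gaussian column $a$, with entries of variance one. Its other columns are standard Gaussian and independent of $a$. By rotation invariance, the law of its Gram matrix is unchanged if $a$ is replaced by $|a|g/|g|$, for an independent standard Gaussian vector $g$. Since $|a|/|g|=1+O_{\mathbb P}(n^{-1/2})$ and $n^{-1/2}=o(\varepsilon)$, we may replace $A_+$ by a Wishart matrix at a cost of $o(\varepsilon)$.

For Wishart matrices, the spectral distribution of $\sqrt{n_\pm/D}\,(A_\pm-I)$ tends to the semicircle law [4], and its norm is at most $2+o(1)$ [23, Corollary 5.35]. Its ordered eigenvalues are therefore uniformly within $o(1)$ of those of a GOE matrix. Both ensembles have Haar eigenvectors independent of their eigenvalues. Using the same eigenvectors gives independent GOE matrices $G_\pm$ with
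$$A_\pm=I+\sqrt{D/n_\pm}\,\big(G_\pm+o(1)\big).$$
Finally, $(n_+-n_-)/n=o(\varepsilon)$. Take $G=\sqrt{n_+/n}\,G_+-\sqrt{n_-/n}\,G_-$. ∎

**Lemma 5** *Let $\chi:\{\pm1\}\times\mathbb R^K\to\mathbb R$ be bounded and Lipschitz. Simultaneously for all $|W|\le1/\varepsilon$,*
$$\big|(\widehat{\mathbb E}-\mathbb E)\chi(y,Wx)\big|+\big|(\widehat{\mathbb E}-\mathbb E)[\chi(y,Wx)x]\big|\le C\ell\varepsilon,$$
$$\big\|(\widehat{\mathbb E}-\mathbb E)\big[(\chi(y,Wx)-\chi(y,0))xx^\top\big]\big\|\le C\ell\varepsilon(|W|+\varepsilon).$$

**Proof** Take an $\varepsilon^3$-net of the ball of matrices and a $1/4$-net of unit vectors $u$. There are at most $e^{CD\ell}$ pairs. At net points, the first estimate follows from sub-Gaussian concentration and a union bound.

For the second estimate, put $T=(\chi(y,Wx)-\chi(y,0))(u\cdot x)^2$. Since $|T|\le C\min(1,|Wx|)(u\cdot x)^2$, we have $\mathbb E|T|^k\le C^kk!\,|W|^2$ for $k\ge2$. Bernstein's inequality bounds all deviations on the nets by $C(|W|\varepsilon\sqrt\ell+\varepsilon^2\ell)$.

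Now change $W$ by a matrix $H$ with $|H|\le\varepsilon^3$. Since $\|\widehat{\mathbb E}xx^\top\|\le C$, the terms in the first estimate, and all population terms, change by $O(\varepsilon^3)$.

The set $J$ of samples with $|Hx|>\varepsilon^2$ has size at most $Cn\varepsilon^2=CD$. For a fixed set of this size, $\|\sum_Jxx^\top\|\le C(D+t)$ with probability at least $1-2e^{-t}$ [23, Theorem 5.39]. There are at most $e^{CD\ell}$ such sets, so all of them satisfy $\|\sum_Jxx^\top\|\le CD\ell$. Samples in $J$ therefore change the empirical matrix by at most $C\varepsilon^2\ell$, and the other samples change it by at most $C\varepsilon^2$. ∎

Put $\zeta=\kappa\sigma^{(4)}(0)/12$ and $\Gamma=\Sigma-vv^\top$, and note that $\Gamma\succeq cI$.

**Lemma 6** *Write $a=w\cdot v$. Then $|S(w)|\le Ca^4$ for all $w$. On bounded sets,*
$$S=\tfrac\zeta4a^4+O(a^4|w|^2),\qquad \nabla S=\zeta a^3v+O(|a|^3|w|^2),\qquad \nabla^2S=3\zeta a^2vv^\top+O(a^2|w|^2),$$
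*and $w\cdot\nabla S=O(a^4)$. Moreover,*
$$\operatorname{Var}\phi_W=\tfrac12|W\Sigma W^\top|^2+\tfrac\kappa8|Wv|^4+O(|W|^6),$$
*where the $k$th derivative of the error is $O(|W|^{6-k})$ for $k\le2$. The quartic part is at least $|W|^4/(4K)$.*

**Proof** Let $p=w^\top\Gamma w$ and $A(t,p)=\mathbb E\sigma(t+\sqrt pZ)$, so that $\partial_pA=\frac12\partial_t^2A$. Then
$$S=\tfrac12\big[\mathbb EA(ah,p)-\mathbb EA(aZ,p)\big].$$
Expand in the first argument. The terms of degree at most three cancel, which leaves $S=a^4s_4(a,p)$ with
$$s_4(a,p)=\frac1{12}\int_0^1(1-u)^3\,\mathbb E\big[h^4\partial_t^4A(uah,p)-Z^4\partial_t^4A(uaZ,p)\big]\,du .$$
This function and its first two derivatives are bounded. It is even in $a$, and $s_4(0,0)=\zeta/4$. The claims about $S$ follow.

Next, $\sigma(s)-s^2/2$ has $k$th derivative $O(|s|^{4-k})$ for $k\le2$. Since $x$ is sub-Gaussian, we may replace $\phi_W$ by $|Wx|^2/2$ with the stated error. This quadratic form has the same mean in both classes. Its variance is $\frac12|W\Sigma W^\top|^2$ in the Gaussian class, and has the additional term $\frac\kappa4|Wv|^4$ in the other class. The Gaussian class alone gives the lower bound. ∎

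We now rescale:
$$X=\sqrt{\gamma/\varepsilon}\,W,\qquad \tau=\varepsilon t,\qquad \Phi(X)=\gamma\varepsilon^{-2}F(W),\qquad Y=X\Sigma^{1/2},\qquad Q=YY^\top .$$
The flow becomes $dX/d\tau=\nabla\Phi(X)$. We regard $\Phi_0$ in (4) as a function of $X$.

**Proposition 7 (Reduced landscape)** *Uniformly on $|W|\le1/\varepsilon$, we have $|N|+|\nabla N|=o(1)$. On $|W|\le2\sqrt K$,*
$$\Phi(X)=\Phi_0(X)+\gamma^{-1}P(Xv)+R_1(X)+R_2(X),\qquad P(\xi)=\frac\zeta4\sum_j\xi_j^4-\frac{\gamma\kappa}{16}|\xi|^4 .$$
*The sampling remainder $R_1$ and the population remainder $R_2$ vanish at zero together with their gradients, and*
$$\|\nabla^2R_1\|\le o(1)+C\ell|W|,\qquad \|\nabla^2R_2\|\le C|W|^4/\varepsilon .\tag{A.1}$$
*In particular, both remainders tend to zero in $C^2$ on bounded sets of $X$.*

**Proof** Write $\Delta_\psi=(\widehat{\mathbb E}-\mathbb E)\psi$. Then
$$N=\Delta_{y\phi}-\widehat{\mathbb E}y\;\widehat{\mathbb E}\phi-\tfrac\gamma2\big[\Delta_{\phi^2}-\Delta_\phi(2\mathbb E\phi+\Delta_\phi)\big].$$
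The first claim follows from Lemma 5 and $\widehat{\mathbb E}y=o(\varepsilon)$.

The functions $\Delta_{y\phi}$, $\Delta_\phi$ and $\Delta_{\phi^2}$ vanish at $W=0$ together with their gradients. Their Hessians there act on each row by $\widehat{\mathbb E}[yxx^\top]$, by $\widehat{\mathbb E}xx^\top-\Sigma=O(\varepsilon)$, and by $0$, respectively. By Lemma 5, applied to each block, their Hessians at $W$ differ from these by at most $C\ell\varepsilon(|W|+\varepsilon)$.

It follows that $\Delta_\phi(2\mathbb E\phi+\Delta_\phi)$ has Hessian $O(\ell\varepsilon|W|^2)$, and that $\widehat{\mathbb E}y\,\widehat{\mathbb E}\phi$ has Hessian $o(\varepsilon)$. By Lemma 4, the Hessian of
$$N-\tfrac\varepsilon2\operatorname{tr}\big(W\Sigma^{1/2}G\Sigma^{1/2}W^\top\big)$$
has norm at most $\varepsilon(o(1)+C\ell|W|)$. Lemma 6 supplies the expansion of $\bar F$. Rescaling divides Hessians by $\varepsilon$. ∎

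The gradient of $\Phi_0$ is $(YB-QY)\Sigma^{1/2}$. Its second derivative along a change $H$ of $Y$ is
$$\operatorname{tr}(HBH^\top)-\operatorname{tr}(H^\top QH)-\tfrac12|HY^\top+YH^\top|^2 .\tag{A.2}$$
Since $\Phi_0$ is invariant under orthogonal transformations of $\mathbb R^K$, we may assume that $Q=\operatorname{diag}(q_j)$ when studying it. The rows $Y_j$ are then orthogonal, with $|Y_j|^2=q_j$, and
$$|(B-q_j)Y_j|\le|\nabla\Phi_0| .\tag{A.3}$$
If $H$ has a unit vector $e$ in row $j$ and zeros elsewhere, then (A.2) is at least
$$e^\top Be-q_j-2|Ye|^2.\tag{A.4}$$
The corresponding change of $X$ has norm at most one.

### A.3. The filters shrink and then select the retained components

**Lemma 8** *Let $\dot s=-\frac\gamma2V'(s)$ with $s(0)=1$, so that $s(t)\downarrow0$. Uniformly on each fixed time interval, $W(t)=s(t)W_0+o(1)$.*

**Proof** We have $W_0W_0^\top=I+o(1)$ and $W_0U=o(1)$. Hence $W_0$ is within $o(1)$ of a matrix $O$ with orthonormal rows and $OU=0$.

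At $W=sO$, the gradient of $S$ vanishes. The coordinates of $Ox$ are independent standard Gaussians, independent of the rest of $x$. Since $\sigma$ is even, $\nabla\operatorname{Var}\phi_W=V'(s)O$. Thus $s(t)O$ solves $\dot W=\nabla\bar F(W)$.

The field $\nabla\bar F$ has a Lipschitz constant independent of $D$, and $\nabla F-\nabla\bar F=o(1)$ on bounded sets. Grönwall's inequality completes the proof. ∎

**Proof of Theorem 1** Here $P=0$. Since $|Q|^2\ge|X|^4/K$, (A.1) gives constants $\rho,L>0$ such that $\langle X,\nabla\Phi\rangle<0$ whenever $|X|\ge L$ and $|W|\le\rho$. By Lemma 8 the flow enters $\{|W|<\rho\}$, and it cannot leave. By (F1) it converges to a point with $|X|\le L$ at which
$$\nabla\Phi_0=o(1),\qquad \nabla^2\Phi_0\preceq o(1)I.$$

Diagonalise $Q$, which does not change $W^\top W$. It suffices to argue along subsequences on which the errors vanish, the limits in (F2) hold, and each $q_j$ converges.

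Rows with $q_j\to0$ are negligible. By (A.3), every other row is an approximate eigenvector of $B$, with eigenvalue $q=\lim q_j>0$. Suppose that $q$ is not an outlier location. Then $q\le2-\lambda$. For a continuous bump function $f$ equal to one near $q$,
$$|u_i\cdot Y_j|\le|f(B)u_i|\,|Y_j|+o(1).$$
Since $\nu_i$ has no atom at $q$, narrowing the bump gives $U^\top Y_j\to0$.

Now let $\mu>0$ be an outlier location of multiplicity $k$, with spectral projector $\Pi$. Rows with $q_j\to\mu$ lie asymptotically in the range of $\Pi$, so there are at most $k$ of them. All other rows are asymptotically orthogonal to this range.

Suppose there are fewer than $k$ such rows. Then the range contains a unit vector $e$ with $Ye\to0$. Also, at most $r-1<K$ rows have $\lim q_j\ge\mu$, so some row has $\lim q_j<\mu$. For this row, (A.4) has a positive limit, which is a contradiction.

There are therefore exactly $k$ such rows, and they contribute $\mu\Pi+o(1)$ to $Y^\top Y$. By (F2), $U^\top Y^\top YU\to\operatorname{diag}((1+\beta_i)m_i)$. This is the first claim.

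Finally, (F2) provides a unit vector $e$ with $Ye=0$ and $e^\top Be\to2-\lambda$. By (A.4), every $q_j$ has limit at least $2-\lambda$. The remaining $K-d$ rows thus have $q_j\to(2-\lambda)_+$. The second claim follows from $|X|^2=\operatorname{tr}Q-\sum_i\beta_i|Xu_i|^2$. ∎

### A.4. Above the cutoff, the flow escapes along the non-Gaussian direction

Assume the hypotheses of Theorem 2. Until the proof of part (c), constants do not depend on $\gamma\le1$, although the $o(1)$ terms may.

Fix a retained index $i$ with $\alpha_i\neq0$, and write $\mu=\mu_i$. Let $\Delta>0$ be the distance from $\mu$ to the set consisting of $0$, $2-\lambda$, and the other distinct outlier locations. Let $q_{\min}$ be the smallest eigenvalue of $Q$, and put
$$\omega(X)=(2-\lambda-q_{\min})_+ .$$

**Lemma 9** *There is $\eta\in(0,1)$ with the following property. If $|\nabla\Phi_0(X)|\le\eta$ and $|Xv|\le\eta$, then $\nabla^2\Phi_0(X)$ has an eigenvalue of at least $\omega(X)+\Delta/3$.*

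**Proof** Let $\Pi$ be the spectral projector of the outliers tending to $\mu$, and let $\tilde v=\Sigma^{-1/2}v$. By (F2) and $\alpha_i\ne0$, we have $|\Pi\tilde v|\ge c$. Put $e=\Pi\tilde v/|\Pi\tilde v|$, and diagonalise $Q$.

If $|q_j-\mu|\ge\Delta/2$, then (A.3) gives $|\Pi Y_j|\le C\eta$. Otherwise it gives $|(I-\Pi)Y_j|\le C\eta$. In that case $|Y_j\cdot\Pi\tilde v|\le C\eta$, because $Y\tilde v=Xv$. Hence $|Ye|\le C\eta$.

Consider the rows with $q_j>\mu-\Delta/2$. They are orthogonal and have squared norm at least $\mu/2$. By (A.3), they lie within $C\eta$ of the span of the outlier eigenvectors with limiting eigenvalue at least $\mu$. This span has dimension at most $r$ and contains $e$, to which the rows are nearly orthogonal. For small $\eta$, there are therefore at most $r-1<K$ such rows.

Thus $q_{\min}\le\mu-\Delta/2$. Together with $\mu\ge2-\lambda+\Delta$, this gives $\mu-q_{\min}\ge\omega(X)+\Delta/2$. Apply (A.4) to the shortest row. ∎

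**Lemma 10 (No stable point near the origin)** *For every sufficiently small $\rho>0$ there are $\gamma_0,L_0>0$ such that, for $\gamma\le\gamma_0$, the following hold on $|W|\le\rho$.*

*(i) If $|X|\ge L_0$, then $|\nabla\Phi|\ge c|X|^3\ge1$.*

*(ii) If $|\nabla\Phi|\le\eta/2$, then $\nabla^2\Phi$ has an eigenvalue of at least $\omega(X)+\Delta/4$. At most $K(r+K)$ of its eigenvalues exceed $\omega(X)+\Delta/8$.*

**Proof** Put $\xi=Xv$, and let $\xi^{\circ3}$ be its entrywise cube. By Proposition 7, sampling noise and weight decay contribute at most $C|X|+o(1)|X|^2$ to $\nabla\Phi$. For small $\rho$, Lemma 6 therefore gives
$$\nabla\Phi=\gamma^{-1}\zeta\,\xi^{\circ3}v^\top+O\big(\gamma^{-1}\rho^2|\xi|^3+|X|^3+|X|\big),\tag{A.5}$$
$$\langle X,\nabla\Phi\rangle\le C\gamma^{-1}|\xi|^4-c|X|^4+C|X|^2 .\tag{A.6}$$

Suppose that $|X|\ge1$ and $|\nabla\Phi|\le|X|^3$. Then (A.5) implies $|\xi|\le C\gamma^{1/3}|X|$, so the first term in (A.6) is at most $C\gamma^{1/3}|X|^4$. For small $\gamma$ and large $|X|$, we obtain $\langle X,\nabla\Phi\rangle\le-c|X|^4/2$. This proves (i).

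In (ii), we have $|X|\le L_0$ by (i), and $|\xi|\le C\gamma^{1/3}$ by (A.5). On this set, $\|\nabla^2\Phi_0\|\le C_0$ and
$$\nabla^2\Phi=\nabla^2\Phi_0+3\zeta\gamma^{-1}\operatorname{diag}(\xi_j^2)\otimes vv^\top+O(\gamma^{2/3})+o(1).$$
If $3\zeta\gamma^{-1}\xi_j^2\ge C_0+3+\Delta$ for some $j$, then moving row $j$ along $v$ gives curvature at least $2+\Delta\ge\omega(X)+\Delta$.

Otherwise $|\xi|\le C\sqrt\gamma$, and so $\gamma^{-1}|\nabla P(\xi)|\le C\sqrt\gamma$. For small $\gamma$, Lemma 9 applies. The second term in the displayed Hessian is positive semidefinite, so the lower bound follows.

For the last claim, consider directions $H$ with $HU=0$ and $HY^\top=0$. They form a subspace of codimension at most $K(r+K)$. By (A.2), the curvature on this subspace is at most $2-\lambda-q_{\min}+o(1)$. ∎

**Proof of Theorem 2(a)** Fix a small $\rho$, and then decrease $\gamma_0$ as needed. By Lemma 6, on the annulus $\rho/2\le|W|\le\rho$,
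$$F(W)\le C|Wv|^4-c_0\gamma\rho^4+o(1).$$
By Lemma 8, there is a fixed time $t_1$ with $|W(t_1)|<\rho/2$ and $F(W(t_1))\ge-c_0\gamma\rho^4/2$. By (F1) and Lemma 10, the flow cannot remain in $\{|W|\le\rho\}$. Let $t_*$ be the first time after $t_1$ at which $|W|=\rho$.

During the crossing of the annulus that ends at $t_*$, monotonicity of $F$ gives $|Wv|\ge c\gamma^{1/4}\rho$. The gradient of the variance term is $O(\gamma\rho^3)=O(\gamma^{1/4}|Wv|^3)$. Noise and weight decay contribute $o(1)$. Hence
$$\dot W=\zeta(Wv)^{\circ3}v^\top+O\big((\rho^2+\gamma^{1/4})|Wv|^3\big).$$
It follows that $\frac d{dt}|Wv|\ge c|\dot W|$. The crossing has length at least $\rho/2$, so $|W(t_*)v|\ge c\rho$. Lemma 6 now gives
$$F(W(t_*))\ge c\rho^4-C\gamma\rho^4-o(1)\ge c_1>0,$$
where $c_1$ does not depend on $\gamma$.

From then on, $F\ge c_1$. The data terms of $F$ are bounded and $\lambda>1$, so $|W|\le C/\sqrt\varepsilon$. Proposition 7 gives $\bar F\ge c_1-o(1)$. Consequently, at each $t\ge t_*$, some row satisfies
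$$S(w_j)\ge c_1/(2K).\tag{A.7}$$
By Lemma 6, this implies $|Wv|\ge c$.

The test loss equals $\frac12-\gamma\bar F+\frac12(b+\gamma\mathbb E\phi_W)^2$. By Lemma 5, $b+\gamma\mathbb E\phi_W=\widehat{\mathbb E}y-\gamma\Delta_\phi=o(1)$. This proves (a). ∎

**Proof of Theorem 2(b)** The flow is bounded, so it converges to a critical point. Also $\int_{t_*}^\infty|\nabla F|^2dt\le C$, so $|\nabla F|\le\gamma$ outside a set of times of measure $C/\gamma^2$. Consider either such a time or the limit, and let $w$ be a row satisfying (A.7).

For the activation (2), write $a=w\cdot v$ and $p=w^\top\Gamma w$. A Gaussian integral gives
$$S=(1+p)^{-1/2}\,\psi\Big(\frac{a^2}{1+p}\Big),\qquad \psi(u)=\tfrac12\big[(1+u)^{-1/2}-\mathbb Ee^{-uh^2/2}\big].$$
Since $\psi$ is bounded and $|S|\le Ca^4$, (A.7) implies $c\le|w|\le C$. The formula also gives
$$a\,\partial_aS+2(1+p)\,\partial_pS=-S,$$
and hence $|\partial_aS|+|\partial_pS|\ge c$.

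On the other hand, the gradient of $\operatorname{Var}\phi_W$ is globally bounded. Thus $|\nabla F|\le\gamma$ implies
$$|\nabla S(w)|=|\partial_aS\;v+2\,\partial_pS\;\Gamma w|\le C\gamma .$$
For small $\gamma$, the last two inequalities force $|\partial_pS|\ge c$. So $w$ is within $C\gamma$ of a multiple of $\Gamma^{-1}v$. By the Sherman–Morrison formula, $\Gamma^{-1}v$ is parallel to $\Sigma^{-1}v$. ∎

**Proof of Theorem 2(c)** We adapt the two-trajectory argument of [11]. Constants may now depend on $\gamma$. Add the perturbations at rescaled times $T,2T,\dots,JT$, where $T=C\log n$ and $J=O(\log n)$ are chosen below. Each perturbation has norm at most $n^{-3}$ in the variable $W$. While $|W|\le\rho$, each changes $\Phi$ by $O(n^{-2})$. They do not affect the annulus argument or the estimates after it, so it suffices to bound the time spent in $\{|W|\le\rho\}$ after $t_1$.

In this ball, $|\Phi|\le C(1+|X|^4)$. By Lemma 10(i), there is $C_1$ such that $d\Phi/d\tau\ge c|\Phi|^{3/2}$ whenever $|\Phi|\ge C_1$. Thus, unless the flow has already left, $\Phi$ reaches $-C_1$ in rescaled time $O(1)$. Once $\Phi$ exceeds $C_1+1$, the flow leaves in rescaled time $O(1)$.

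Fix a small $\chi>0$. Call a window of length $T$ *bad* if the flow remains in the ball and $\Phi$ increases by less than $\chi^2/T$. By Cauchy–Schwarz, the trajectory in a bad window stays within $\chi$ of its starting point. It also contains a point $X^*$ with $|\nabla\Phi(X^*)|\le\chi/T$.

Condition on the state just before a perturbation. If some perturbation of norm at most $n^{-3}$ produces a bad window, fix one such perturbation and its point $X^*$. Every bad trajectory from this state then lies within $3\chi$ of $X^*$.

Let $A=\nabla^2\Phi(X^*)$. By Lemma 10(ii), the spectrum of $A$ has a gap $(a_-,a_+)$ below its top eigenvalue, with $a_-\ge\Delta/8$ and $a_+-a_-\ge c$. By Proposition 7, the Hessian within $3\chi$ of $X^*$ differs from $A$ by at most $\delta=C\chi+o(1)$. Choose $\chi$ so that $5\delta<a_+-a_-$.

The difference $H$ of two bad trajectories solves $H'=A(\tau)H$, with $\|A(\tau)-A\|\le\delta$. Split it into its components $H_+$ and $H_-$ above and below the gap. The cone $|H_-|\le|H_+|$ is invariant, because on its boundary
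$$|H_+|'\ge(a_+-2\delta)|H_+|,\qquad |H_-|'\le(a_-+2\delta)|H_+| .$$
The first inequality holds throughout the cone. Hence two bad perturbations that differ only along a fixed top eigenvector of $A$ differ by at most $6\chi e^{-cT}\le n^{-6}$, if the constant in $T$ is large enough.

The Gaussian perturbation of $X$ has standard deviation at least $cn^{-4}$ along that eigenvector. A window is therefore bad with conditional probability $O(n^{-2})$, and with high probability none is bad. The flow then leaves within $J=O(T/\chi^2)$ windows, that is, in rescaled time $O(\log^2n)$. ∎

### A.5. Below the cutoff, the flow is trapped forever

**Proof of Theorem 3** Constants may depend on $\gamma$. We follow the flow through three stages.

**Shrinking to the scale of the noise** By Lemma 8, we can choose $t_0\to\infty$ so slowly that $W(t)=s(t)(W_0+o(1))$ uniformly on $[0,t_0]$, and that
$$z_0:=s(t_0)\sqrt{\gamma/\varepsilon}\to\infty,\qquad \varepsilon z_0^2\to0 .$$
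From this time on, write $X=z\,\Xi$, where $dz/d\tau=-z^3$ and $z$ starts at $z_0$. We run until $z=L$, for a large fixed $L$. While $\Xi$ is bounded, Proposition 7 gives $\Xi'=z^2\mathcal V(\Xi)+e$, where
$$\mathcal V(\Xi)=\Xi-(\Xi\Sigma\Xi^\top)\Xi\Sigma+\gamma^{-1}\nabla P(\Xi v)v^\top,\qquad |e|\le C(1+\ell\sqrt\varepsilon z+\varepsilon z^4).$$
Since $d\tau=-dz/z^3$, we have $\int|e|\,d\tau\le CL^{-2}+o(1)$.

Put $E=\Xi\Xi^\top-I$ and $\varrho^2=|E|^2+|\Xi U|^2$. Initially $\varrho=o(1)$. For small $\varrho$,
$$\mathcal V(\Xi)=-E\,\Xi-\Xi U\operatorname{diag}(\beta)U^\top+O(\varrho^2).$$
Along this vector field, the derivative of $E$ is $-2E+O(\varrho^2)$, and the derivative of $\Xi U$ is $-\Xi U\operatorname{diag}(\beta)+O(\varrho^2)$. All the $\beta_i$ are positive, so
$$\varrho'\le-cz^2\varrho+C|e|,\qquad |\Xi'|\le Cz^2\varrho+|e| .$$
Integrating the first inequality bounds both $\sup\varrho$ and $\int z^2\varrho\,d\tau$ by $CL^{-2}+o(1)$. The second inequality gives the same bound on the total displacement of $\Xi$. For large $L$, these estimates justify the assumed smallness of $\varrho$ and boundedness of $\Xi$. At the end of this stage,
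$$|X-LW_0|\le C/L+o(1).\tag{A.8}$$

**Moving to the bulk edge** Reset $\tau$ to zero. Let $M$ be the moment generating function of the semicircle law, and put $g(\tau)=M'(2\tau)/M(2\tau)$. This function increases to $2$. Define
$$\widetilde X(\tau)=\frac{z(\tau)}{\sqrt{M(2\tau)}}\,W_0e^{\tau G},\qquad z'=(g-\lambda-z^2)z,\qquad z(0)=L .$$
The matrix $W_0$ is Gaussian and independent of $G$. Hence, uniformly on any fixed interval $[0,T]$,
$$\widetilde X\widetilde X^\top=z^2I+o(1),\qquad \widetilde XG\widetilde X^\top=gz^2I+o(1),\qquad |\widetilde XU|+|\widetilde XGU|=o(1).$$
It follows that
$$\widetilde X'=\widetilde XG-(\lambda+z^2)\widetilde X=\nabla\Phi_0(\widetilde X)+o(1).$$

By (A.2), $\nabla^2\Phi_0\preceq CI$ everywhere, with $C$ independent of $L$. The gradient of the signal term at $X$ is $O(|X-\widetilde X|^3)+o(1)$. Grönwall's inequality and (A.8) give, for $L$ large in terms of $T$,
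$$\sup_{\tau\le T}|X-\widetilde X|\le Ce^{CT}/L+o(1).\tag{A.9}$$

Put $q_*=(2-\lambda)_+$ and $\Phi_*=Kq_*^2/4$. The function $z^{-2}$ solves the linear equation $(z^{-2})'=2-2(g-\lambda)z^{-2}$. Therefore $z(T)^2\to q_*$ as $T\to\infty$, uniformly in $L\ge1$. Moreover,
$$\Phi(\widetilde X)=K\big[\tfrac12(g-\lambda)z^2-\tfrac14z^4\big]+o(1).$$
Choose first $T$ and then $L$ large. The flow then reaches a point at which $|\Phi-\Phi_*|$, $|Q-q_*I|$ and $|XU|$ are all as small as we wish.

**The barrier** We now use $\beta_1<\beta_c(\lambda)$. If $\lambda\le2$, then every $\theta_i$ is less than $1$. If $\lambda>2$, then the top eigenvalue of $B$ has a strictly negative limit. In either case, (F2) with slightly increased $\theta_i$ gives $c_2>0$ such that
$$B+2c_2UU^\top\preceq(q_*+o(1))I .$$
Define $\mathcal D(X)=\frac14|Q-q_*I|^2+c_2|XU|^2$. Completing the square in (4), and using $|YU|\ge|XU|$, we obtain
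$$\Phi_0\le\Phi_*-\mathcal D+o(1)$$
on bounded sets. Since $\gamma^{-1}|P(Xv)|\le C\mathcal D^2$, there is $\delta_0>0$ such that
$$\Phi\le\Phi_*-\tfrac12\mathcal D+o(1)\qquad\text{on }\{\mathcal D\le\delta_0\}.$$

Take any $\delta<\delta_0/4$. The previous stage reaches a point with $\mathcal D\le\delta$ and $\Phi\ge\Phi_*-\delta$. Since $\Phi$ increases, the flow can never reach the level $\mathcal D=3\delta$. Thus $|XU|^2\le3\delta/c_2$ at all later times.

At earlier times, the ratio in the theorem is controlled by the choice of $t_0$, the bound on $\varrho$, and (A.9). Since $\delta$ is arbitrary, its supremum tends to zero. The weights stay bounded throughout, so $\sup_t|W(t)v|=o(1)$. By Lemma 6, the test loss is at least
$$\tfrac12-\gamma\sum_jS(w_j)\ge\tfrac12-C|Wv|^4 .$$
This proves (a).

For (b), the terms $G$ and $R_1$ are absent. Repeat the first stage with $z'=-z^3-\lambda z$, which absorbs the weight decay. Now $|e|\le C\varepsilon z^4$, and
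$$\int_0^\infty|e|\,d\tau\le C\varepsilon z_0^2=o(1).$$
The first stage therefore continues forever, with $\sup\varrho=o(1)$. Both conclusions follow as in (a). ∎
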